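# MINIMAX-OPTIMAL UNDISCOUNTED REWARD SHAPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that are scored by total reward are commonly trained at a discount $\gamma<1$. Undiscounted potential-based reward shaping (PBRS$_1$) compensates with an estimate $\Phi$ of the optimal undiscounted value, and is known to lose at most $2\varepsilon$ per step when $\Phi$ has error $\varepsilon$. We determine the best guarantee that a shaping rule can give. The learner chooses actions up to a tolerance $\delta$, and the rule may be any function of past rewards and potentials that does not amplify rewards. The worst-case loss per step of PBRS$_1$ is $2\varepsilon(1-\gamma)+\delta$. The minimax loss per step over all rules is

$$\rho^*=\min_{m\ge1}\ \frac{1-\gamma^m}{m}\Big(2\varepsilon+\frac{\delta\,\gamma^{1-m}}{1-\gamma}\Big),$$

and it is attained by multiplying the PBRS$_1$ reward by a weight of period $m$. We also give the exact minimax loss at every finite horizon. PBRS$_1$ attains $\rho^*$ if and only if $\delta\ge2\varepsilon\gamma(1-\gamma)$. For fixed $\gamma$ and $\varepsilon$, the rate $\rho^*$ tends to zero with $\delta$, at logarithmic speed. Randomisation and access to states and actions improve it by at most a factor of two, even on deterministic tasks.

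## 1 INTRODUCTION

A training discount $\gamma<1$ makes reinforcement learning easier, but it misstates the goal whenever the task is scored by total reward. A value estimate $\Phi$ can supply the long-term information that the discount removes. Anonymous (2026) does this by training at $\gamma<1$ on

$$\tilde r_t=r_t+\Phi(s_{t+1})-\Phi(s_t)\qquad(\text{PBRS}_1).$$

The main guarantee of that paper, its Theorem 3, concerns a potential within $\varepsilon$ of the optimal undiscounted value. A greedy policy of the shaped problem then loses at most $2\varepsilon\,\mathbb E[T]$, where $T$ is its episode length. For a MountainCar policy that needs a hundred steps, this allows a loss of $200\varepsilon$, whether the learner trains at $\gamma=0$ or at $\gamma=0.99$.

We ask how small the loss can be made, first for PBRS$_1$ and then for any rule that uses the same potential at the same discount. The second question needs a model of the learner's precision. An exact learner could be paid $\gamma^{-t}r_t$, which cancels the discount altogether. However, these rewards grow exponentially, and scaling them back down makes the early decisions depend on exponentially small differences. We therefore let the learner take any action whose shaped value is within $\delta$ of the best, and we fix the scale by forbidding the rule to amplify rewards.

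In this model the optimal rule has a simple form:

$$\tilde r_t=w_t\big[r_t+\Phi(s_{t+1})-\Phi(s_t)\big],\qquad 0<w_t\le1. \tag{1}$$

The weights run repeatedly through $\gamma^{m-1},\dots,\gamma,1$. Within a cycle they cancel the discount, so the error of $\Phi$ matters only once per cycle. In exchange, the learner's tolerance costs more when the weight is small. The resulting loss per step is

$$\rho_m=\frac1m\Big[\underbrace{2\varepsilon(1-\gamma^m)}_{\text{potential error}}+\underbrace{\delta\,(1+\gamma^{-1}+\dots+\gamma^{1-m})}_{\text{learner error}}\Big]. \tag{2}$$

Our main result is that no rule, however nonlinear and however much it remembers, improves on $\rho^*=\min_m\rho_m$.

**Contributions.** First, we replace the bound $2\varepsilon\,\mathbb E[T]$ by the exact worst case of PBRS$_1$, which is $\varepsilon+2\varepsilon(1-\gamma)(\mathbb E[T]-1)$ for an exact learner (Theorem 1). Second, we show that periodic weights go below this worst case, with no floor imposed by $\varepsilon$ on the loss per step (Theorem 2). Third, we compute the minimax loss over all rules exactly, at every horizon (Theorem 3). Fourth, we prove a lower bound within a factor of two for randomised rules that see the whole trajectory (Theorem 4). Together these results say precisely when PBRS$_1$ is optimal (Corollary 2).

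## 2 Related work

**Reward shaping.** Ng et al. (1999) showed that adding $\gamma\Phi(s')-\Phi(s)$, known as PBRS, preserves the discounted optimum. The form without $\gamma$ was examined by Grześ & Kudenko (2009) and by Anonymous (2026), whose theorem we improve. Tessler & Mannor (2020) also construct discounted rewards whose optimum maximises total reward. Alur et al. (2021) prove that reachability objectives cannot in general be translated into discounted rewards, even with memory. Their question concerns exact preservation of optimality and involves no potential.

**Error bounds for short-horizon training.** Ng (2003), Efroni et al. (2018) and Cheng et al. (2021) train at $\gamma$ towards a target discount $\beta\in(\gamma,1)$. Lemma 4 of Efroni et al. (2018) gives the contraction modulus $(\beta-\gamma)/(1-\gamma)$, from which the standard greedy-policy argument yields a loss of at most $2\varepsilon(\beta-\gamma)/(1-\beta)$. Our Theorem 1 is the sharp undiscounted counterpart of that estimate. For undiscounted tasks, Hansson & Wahlberg (2026) bound the loss of a one-step $\delta$-greedy policy by $(2\varepsilon+\delta)\mathbb E[T]$. They also give a state-dependent version and show that the constant 2 is sharp. Their policy corresponds to $\gamma=0$ here.

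**Lookahead in blocks.** Sun et al. (2018) combine shaping with a truncated planning horizon. Efroni et al. (2020) plan in blocks of $h$ steps and obtain an asymptotic loss of $2H\varepsilon/h$ per episode under value errors $\varepsilon$. Scherrer & Lesner (2012) use periodic policies to reduce error propagation. Our periodic rule combines the block idea with the familiar rescaling by $\gamma^{-t}$. That small action gaps obstruct learning at low discounts was emphasised by van Seijen et al. (2019).

The bounds above analyse particular methods. To our knowledge, two things here are new. *The trade-off:* Eq. (2) prices a longer lookahead obtained through rewards alone, with the discount and the tolerance held fixed. *The converse:* Theorems 3 and 4 bound all rules at once, and Theorem 3 matches the upper bound exactly.

## 3 Theoretical analysis of shaping rules

**Setup.** A *task* is a finite episodic MDP with finitely many reward values. Action sets may depend on the state. Except in Corollary 1, the number $T$ of transitions has finite expectation under every policy. A task has *horizon* $H$ if $T\le H$ always. Potentials vanish at terminal states. The training discount is $\gamma\in(0,1)$; Theorem 1 and its proof also hold at $\gamma=0$.

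**Notation.** The optimal undiscounted values $V_1^*$ and $Q_1^*$ are finite and satisfy $V_1^*(s)=\max_aQ_1^*(s,a)$ (Bertsekas & Tsitsiklis, 1991). The *gap* of an action is $\Delta(s,a)=V_1^*(s)-Q_1^*(s,a)\ge0$. By telescoping, the *loss* of a policy $\pi$ is

$$L^\pi(s)=V_1^*(s)-V_1^\pi(s)=\mathbb E_s^\pi\sum_{t<T}\Delta(s_t,a_t).$$

Throughout, $\Phi$ is *$\varepsilon$-accurate*, meaning that $\eta=\Phi-V_1^*$ satisfies $\|\eta\|_\infty\le\varepsilon$. We write $x_+=\max(x,0)$.

**Definition 1 (Shaping rule).** A *rule* computes $\tilde r_t$ as a function of $\Phi(s_0),r_0,\dots,r_t,\Phi(s_{t+1})$ and of whether the episode has ended. The function may depend on $t,\gamma,\varepsilon,\delta$ and $H$, but not otherwise on the task. It must have *unit gain*: changing one reward $r_t$ by $z$, with all other inputs fixed, changes

$$G_t=\sum_{k=t}^{T-1}\gamma^{k-t}\tilde r_k$$

by at most $|z|$. A rule is *memoryless* if it applies one function to $(\Phi(s_t),r_t,\Phi(s_{t+1}))$ at all times.

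Examples are the unshaped reward, PBRS, PBRS$_1$, the correction $r+(1-\gamma)\Phi(s')$, reward clipping, paying the episode total at the end, and Eq. (1). Unit gain is a normalisation. Allowing gain $K$ amounts to replacing $\delta$ by $\delta/K$.

**Definition 2 (Learner and worst-case loss).** Let $\tilde Q(h,a)$ and $\tilde V(h)$ be the optimal $\gamma$-discounted values of the shaped reward after history $h$. A policy is *$\delta$-greedy* if it only takes actions with $\tilde Q(h,a)\ge\tilde V(h)-\delta$. For a rule $f$, let $\mathcal L_H(f)$ be the supremum of $L^\pi(s)$ over tasks of horizon $H$, $\varepsilon$-accurate potentials, start states and $\delta$-greedy policies.

A policy that is greedy for an estimate within $\delta/2$ of $\tilde Q$ is $\delta$-greedy. The setting of Anonymous (2026) is $\delta=0$. By worst-case loss *per step* we mean the limit of $\mathcal L_H/H$.

**Overview.** Proposition 1 treats general weights in Eq. (1). Theorems 1 and 2 apply it to constant and periodic weights. Theorems 3 and 4 give the converses. Appendix A contains all proofs.

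For weights $w_t\in(0,1]$, define

$$\lambda_t=\frac{\gamma w_t}{w_{t-1}}\quad(t\ge1),\qquad J_H(w)=\sum_{t=0}^{H-1}\frac{\delta}{w_t}+2\varepsilon\sum_{t=1}^{H-1}(1-\lambda_t)_+ .$$

The number $\lambda_t$ is the discount effectively applied between steps $t-1$ and $t$. We call $w$ *admissible* if every $\lambda_t\le1$.

**Proposition 1 (Loss under weighted shaping).** *Shape by Eq. (1) with admissible weights. Every $\delta$-greedy policy satisfies*

$$L^\pi(s)\le\varepsilon+\mathbb E_s^\pi\Big[\sum_{t=0}^{T-1}\frac\delta{w_t}+2\varepsilon\sum_{t=1}^{T-1}(1-\lambda_t)\Big].$$

*On tasks of horizon $H$ it also satisfies $L^\pi(s)\le J_H(w)$.*

**Constant weights: PBRS$_1$.** Taking $w\equiv1$ settles the worst case of the original rule.

**Theorem 1 (Perturbation, sharp form).** *Under PBRS$_1$, every $\delta$-greedy policy satisfies*

$$L^\pi(s)\le\varepsilon+2\varepsilon(1-\gamma)\big(\mathbb E_s^\pi[T]-1\big)+\delta\,\mathbb E_s^\pi[T].$$

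*For every prescribed value of $\mathbb E_s^\pi[T]\ge1$, the right-hand side is the supremum of the loss over tasks, potentials and such policies. Moreover,*

$$\mathcal L_H(\mathrm{PBRS}_1)=2\varepsilon(1-\gamma)(H-1)+\delta H .$$

In words: the error of the potential is paid about once per effective horizon $1/(1-\gamma)$. For $\delta=0$ and $\varepsilon>0$, the bound is always strictly below $2\varepsilon\,\mathbb E[T]$, under the same assumptions.

**Periodic weights: below the PBRS$_1$ rate.** Theorem 1 leaves a loss of $2\varepsilon(1-\gamma)$ per step that no amount of training removes. Let PBRS$_1^{(m)}$ be Eq. (1) with

$$w_t=\gamma^{\,m-1-((t+p)\bmod m)},$$

where the phase $p\in\{0,\dots,m-1\}$ is computed from $\gamma,\varepsilon,\delta,m$ in Appendix A.3. The case $m=1$ is PBRS$_1$. The only addition to the learner's state is a counter modulo $m$.

**Theorem 2 (Periodic shaping).** *Under PBRS$_1^{(m)}$, every $\delta$-greedy policy satisfies*

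$$L^\pi(s)\le\varepsilon+\rho_m\,\mathbb E_s^\pi[T],$$

*with $\rho_m$ as in Eq. (2). On tasks of horizon $H$ it satisfies $L^\pi(s)\le\rho_mH$.*

At $\varepsilon=\delta=0$ the loss is zero. Thus the periodic rule, like PBRS$_1$, recovers the undiscounted optimum from the exact potential. When every step has a cost, the episode length can be eliminated from the bound.

**Corollary 1 (Termination and relative cost).** *Suppose all rewards are at most $-c<0$. Assume only that some stationary policy terminates almost surely from every state. If $\rho_m<c$, then every $\delta$-greedy policy under PBRS$_1^{(m)}$ has $\mathbb E_s^\pi[T]<\infty$, and*

$$-V_1^\pi(s)\le\frac{-V_1^*(s)+\varepsilon}{1-\rho_m/c}.$$

**Remark 1 (Minimum-time tasks).** *Take $c=1$ and $\delta=0$. Hansson & Wahlberg (2026) show that one-step greedy policies terminate when $\varepsilon<1/2$, and that this threshold is sharp for them. Corollary 1 gives termination for $\varepsilon<m/(2(1-\gamma^m))$.*

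**No rule does better.** A general rule could respond nonlinearly to large temporal-difference errors, or adapt its weights to the rewards seen so far. Our main theorem shows that this does not help in the worst case. For the rest of this section, let $\varepsilon,\delta>0$. Then $\rho_m\to\infty$ as $m\to\infty$, so the minimum $\rho^*$ exists.

**Theorem 3 (Exact minimax loss).** *For every $H\ge1$,*

$$\min_{\text{rules }f}\mathcal L_H(f)=M_H:=\min_{m_1+\dots+m_k=H}\Big[\sum_{i=1}^k m_i\rho_{m_i}-2\varepsilon(1-\gamma^{m_1})\Big],$$

*where the last minimum is over all $k\ge1$ and positive integers $m_i$. An optimal rule splits time into consecutive blocks of the minimising lengths and uses Eq. (1) with weights $\gamma^{m_i-1},\dots,\gamma,1$ on block $i$. Furthermore,*

$$\rho^*H-2\varepsilon\le M_H\le\rho^*H .$$

*Among memoryless rules, PBRS$_1$ minimises $\mathcal L_H$ for every $H$.*

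In words: the minimax loss per step is $\rho^*$. By Theorem 2, a single periodic rule that does not know $H$ is within $2\varepsilon$ of the minimax total loss at every horizon.

**Remark 2 (Why weights are enough).** *If rewards take only the two values $\pm N$ and $\Phi\equiv0$, every rule equals a history-dependent weight times the reward, plus a PBRS term on histories. The proof builds a task against these weights. Up to an arbitrarily small error, the task extracts $\delta/w_t$ at each step, and $2\varepsilon(1-\lambda_t)$ whenever the effective discount falls below one. What remains is to minimise $J_H$.*

**Rules that see more.** An *extended rule* may also read the states and actions so far and use random coins. The coins take finitely many values, are independent of the task and the actions, and enter the learner's history once drawn. Unit gain is required with states, actions and coins held fixed. Define

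$$\underline\rho=\max_{n\in\{0,1,2,\dots\}}\min\{2\varepsilon/n,\ \delta\gamma^{-n}\},\qquad 2\varepsilon/0=\infty .$$

**Theorem 4 (Extended rules, deterministic tasks).** *Let $n$ attain this maximum and let $H>n$. Every extended rule has worst-case loss at least $\underline\rho\,(H-n)$ over deterministic tasks of horizon $H$ with rewards in $\{0,-\underline\rho\}$. Moreover, $\rho^*/2\le\underline\rho\le\rho^*$.*

**Corollary 2 (Two regimes).** *PBRS$_1$ attains the minimax loss per step if and only if $\delta\ge2\varepsilon\gamma(1-\gamma)$. As $\delta\to0$ with $\gamma$ and $\varepsilon$ fixed,*

$$\rho^*\sim\underline\rho\sim\frac{2\varepsilon\ln(1/\gamma)}{\ln(1/\delta)} .$$

For precise learners, periodic shaping is therefore optimal even among extended rules, including the leading constant.

**Remark 3 (Learners with a value guarantee).** *Suppose the learner only guarantees that its shaped value is within $\delta/(1-\gamma)$ of optimal after every history. This is the type of guarantee assumed by Efroni et al. (2018, Thm. 9). Every $\delta$-greedy policy meets it, so the lower bounds carry over. Theorem 2 holds with the extra additive constant $\delta\gamma^{2-m}/(1-\gamma)$ (Appendix A.6). The minimax loss per step is again $\rho^*$.*

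## 4 Numerical illustration

The numbers below evaluate the formulas; we report no training experiments. For an exact learner whose episodes last 100 steps on average, the earlier bound is $200\varepsilon$. Theorem 1 gives $10.9\varepsilon$ at $\gamma=0.95$ and $2.98\varepsilon$ at $\gamma=0.99$.

The table shows losses per step for $\gamma=0.99$ and $\varepsilon=1$. The earlier guarantee, which assumes an exact learner, is 2.

| Tolerance $\delta$ | PBRS$_1$: $\rho_1$ | Period $m$ used | $\rho_m$, rounded up |
|---|---|---|---|
| $10^{-1}$ | 0.12 | 1 | 0.12 |
| $10^{-3}$ | 0.021 | 220 | 0.0118 |
| $10^{-4}$ | 0.0201 | 400 | 0.0063 |
| $10^{-6}$ | 0.020001 | 800 | 0.0029 |

## 5 Discussion

**When to use which rule.** PBRS$_1$ has the best worst-case rate if the shaping must be memoryless, or if the learner's tolerance is at least $2\varepsilon\gamma(1-\gamma)$. Otherwise a counter improves the rate, and no richer memory of rewards and potentials improves it further. Precision has diminishing returns: asymptotically, halving the loss requires squaring $\delta$.

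**Limitations.** *The learner is modelled by its tolerance.* We compare rules at equal $\delta$ and make no claim about the samples needed to reach it. The counter enlarges the state space, and the best period depends on $\delta/\varepsilon$, which may be unknown. *The lower bounds are worst-case.* Theorem 3 uses reward noise that is large relative to $\varepsilon$, and Theorem 4 uses very large action sets. For extended rules, and for deterministic tasks, we determine the rate at fixed $\delta$ only within a factor of two.

## 6 Conclusion

With an $\varepsilon$-accurate potential, PBRS$_1$ loses $2\varepsilon(1-\gamma)+\delta$ per step in the worst case. A periodic weight achieves $\rho^*$ at the same discount and tolerance, which is strictly smaller exactly when $\delta<2\varepsilon\gamma(1-\gamma)$. No unit-gain function of the observed rewards and potentials achieves less.

## Disclosure of generative AI use

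This paper was written by an AI system. The proofs have not been machine-checked.

## Reproducibility statement

Section 3 states all assumptions, and Appendix A proves all results. The numbers in §4 follow from Theorem 1 and Eq. (2).

## References

Rajeev Alur, Suguman Bansal, Osbert Bastani, and Kishor Jothimurugan. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272, 2021.

Anonymous. Undiscounted potential-based reward shaping. Under review at ICLR 2027, 2026.

Dimitri P. Bertsekas and John N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

Ching-An Cheng, Andrey Kolobov, and Adith Swaminathan. Heuristic-guided reinforcement learning. In *NeurIPS*, 2021.

Aryeh Dvoretzky and Theodore Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14:305–313, 1947.

Yonathan Efroni, Gal Dalal, Bruno Scherrer, and Shie Mannor. Beyond the one-step greedy approach in reinforcement learning. In *ICML*, 2018.

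Yonathan Efroni, Mohammad Ghavamzadeh, and Shie Mannor. Online planning with lookahead policies. In *NeurIPS*, 2020.

Marek Grześ and Daniel Kudenko. Theoretical and empirical analysis of reward shaping in reinforcement learning. In *ICMLA*, 2009.

Anders Hansson and Bo Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

Andrew Y. Ng. *Shaping and Policy Search in Reinforcement Learning*. PhD thesis, University of California, Berkeley, 2003.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

Bruno Scherrer and Boris Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NeurIPS*, 2012.

Wen Sun, J. Andrew Bagnell, and Byron Boots. Truncated horizon policy search: Combining reinforcement learning & imitation learning. In *ICLR*, 2018.

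Chen Tessler and Shie Mannor. Reward tweaking: Maximizing the total reward while planning for short horizons. arXiv:2002.03327, 2020.

Harm van Seijen, Mehdi Fatemi, and Arash Tavakoli. Using a logarithmic mapping to enable lower discount factors in reinforcement learning. In *NeurIPS*, 2019.

## A Proofs

### A.1 Proof of Proposition 1

Under Eq. (1), the shaped values depend on the history only through $(t,s)$. Define

$$u_t(s)=\tilde V_t(s)/w_t+\eta(s),\qquad q_t(s,a)=\tilde Q_t(s,a)/w_t+\eta(s),$$

with $u_t=0$ at terminal states. Given $(s,a)$, the bracket in Eq. (1) has mean $-\Delta(s,a)+\mathbb E[\eta(s')]-\eta(s)$. The Bellman equation therefore reads

$$q_t(s,a)=-\Delta(s,a)+\mathbb E\big[(1-\lambda_{t+1})\eta(s')+\lambda_{t+1}u_{t+1}(s')\,\big|\,s,a\big],\qquad u_t(s)=\max_aq_t(s,a). \tag{3}$$

**Bounding $u_t$.** Put $\Lambda_{t,k}=\gamma^{k-t}w_k/w_t$. It equals 1 at $k=t$ and is nonincreasing in $k$ by admissibility. Summation by parts, using $\eta(s_T)=0$, gives for nonterminal $s$

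$$u_t(s)=\sup_\mu\mathbb E^\mu\Big[-\sum_{k=t}^{T-1}\Lambda_{t,k}\Delta(s_k,a_k)+\sum_{k=t+1}^{T-1}(\Lambda_{t,k-1}-\Lambda_{t,k})\,\eta(s_k)\ \Big|\ s_t=s\Big],$$

where $\mu$ ranges over policies. The first term is nonpositive, and it vanishes for a policy that takes only zero-gap actions. The second has absolute value at most $\varepsilon(1-\Lambda_{t,T-1})$. Hence $|u_t|\le\varepsilon$. On a task of horizon $H$, every state reachable at time $t<H$ satisfies

$$|u_t(s)|\le\varepsilon b_t,\qquad b_t=1-\Lambda_{t,H-1}. \tag{4}$$

**The loss identity.** Let $g_t=\tilde V_t(s_t)-\tilde Q_t(s_t,a_t)$. Eq. (3) gives

$$\Delta(s_t,a_t)=\frac{g_t}{w_t}-u_t(s_t)+\mathbb E\big[u_{t+1}(s_{t+1})+(1-\lambda_{t+1})(\eta-u_{t+1})(s_{t+1})\,\big|\,s_t,a_t\big]. \tag{5}$$

Sum over $t<T$ and take expectations. All terms are bounded and $\mathbb E[T]<\infty$, so the $u$-terms telescope:

$$L^\pi(s)=-u_0(s)+\mathbb E_s^\pi\Big[\sum_{t=0}^{T-1}\frac{g_t}{w_t}+\sum_{t=1}^{T-1}(1-\lambda_t)(\eta-u_t)(s_t)\Big]. \tag{6}$$

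The first claim follows from $g_t\le\delta$ and $|u_t|,|\eta|\le\varepsilon$.

For horizon $H$, Eqs. (4) and (6) give

$$L^\pi(s)\le\sum_{t=0}^{H-1}\frac\delta{w_t}+\varepsilon b_0+\varepsilon\sum_{t=1}^{H-1}(1-\lambda_t)(1+b_t).$$

Since $b_{t-1}=1-\lambda_t+\lambda_tb_t$, we have $(1-\lambda_t)b_t=b_t-b_{t-1}+(1-\lambda_t)$. Summing and using $b_{H-1}=0$ shows that the right-hand side equals $J_H(w)$. ∎

### A.2 Proof of Theorem 1

The upper bounds are Proposition 1 with $w_t=1$ and $\lambda_t=\gamma$. Both lower-bound examples have $V_1^*\equiv0$. Like the one-step example of Hansson & Wahlberg (2026), they place errors of opposite sign behind the two actions.

**Prescribed expected length $\tau\ge1$.** The start state $s$ has $\Phi(s)=\varepsilon$ and two actions.

- *Leave* pays 0 and enters a chain of $n$ states, after which the episode ends. The chain has zero rewards and potential $-\varepsilon$.
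- *Stay* pays $-d$. It returns to $s$ with probability $1-1/\tau$ and otherwise ends the episode.

Put $\varepsilon_n=\varepsilon(1-\gamma^n)$ and

$$d=\delta+\varepsilon_n+(1-1/\tau)\big((1-\gamma)\varepsilon-\gamma\varepsilon_n\big)\ge0 .$$

Then $u(s)=q(s,\text{leave})=-\varepsilon_n$ and $q(s,\text{stay})=-\varepsilon_n-\delta$ solve Eq. (3), whose solution is unique by contraction. So always staying is $\delta$-greedy. Its expected length is $\tau$ and its loss is $\tau d$. As $n\to\infty$, this tends to $\varepsilon+2\varepsilon(1-\gamma)(\tau-1)+\delta\tau$.

**Horizon $H$.** At each time there are two states, with potentials $\pm\varepsilon$ and identical actions. Before the last step, *good* pays 0 and leads to potential $-\varepsilon$, while *bad* pays $-2\varepsilon(1-\gamma)-\delta$ and leads to potential $+\varepsilon$. At the last step they pay $0$ and $-\delta$.

By Eq. (3), both states at time $t$ have the same $u_t$. Therefore $q_t(s,\text{good})-q_t(s,\text{bad})=\delta$ everywhere. Always playing *bad* is $\delta$-greedy and loses $2\varepsilon(1-\gamma)(H-1)+\delta H$. ∎

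### A.3 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** The periodic weights have $\lambda_t=1$, except once per period, when $\lambda_t=\gamma^m$. They are thus admissible. The sequence

$$k_t=\delta/w_t+2\varepsilon(1-\lambda_{t+1})$$

is $m$-periodic with mean $\rho_m$.

We choose the phase by the cycle-lemma argument (Dvoretzky & Motzkin, 1947). At phase 0, the partial sums $\sum_{t<j}(k_t-\rho_m)$ are $m$-periodic in $j$. Let $p\in\{0,\dots,m-1\}$ be an index at which they are largest. After shifting to phase $p$,

$$\sum_{t<n}k_t\le n\rho_m\qquad\text{for all }n. \tag{7}$$

Both claims follow from Proposition 1 and Eq. (7), with $n=T$ and $n=H$ respectively. ∎

**Corollary 1.** We adapt the drift argument of Hansson & Wahlberg (2026). With a terminating policy and strictly negative rewards, $V_1^*$ is still finite and solves the Bellman equation (Bertsekas & Tsitsiklis, 1991). The bound $|u_t|\le\varepsilon$ and Eq. (5) remain valid when $T$ may be infinite, because the discounted sums converge absolutely.

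Let $T_n=\min(T,n)$. Summing Eq. (5) over $t<T_n$ and using Eq. (7) gives

$$\mathbb E\sum_{t<T_n}\Delta(s_t,a_t)\le2\varepsilon+\rho_m\mathbb E[T_n].$$

The left side equals $V_1^*(s)-\mathbb E\big[\sum_{t<T_n}r_t+V_1^*(s_{T_n})\big]$. Since $V_1^*\le0$, it is at least $V_1^*(s)+c\,\mathbb E[T_n]$. As $\rho_m<c$, the expectations $\mathbb E[T_n]$ are bounded, so $\mathbb E[T]<\infty$.

The proof of Theorem 2 now applies to $\pi$ and gives $L^\pi(s)\le\varepsilon+\rho_m\mathbb E[T]$. Substitute $\mathbb E[T]\le-V_1^\pi(s)/c$ and rearrange. ∎

### A.4 Proof of Theorem 3

**Lemma 1 (Optimal weights).** *The minimum of $J_H$ over $(0,1]^H$ is $M_H$. It is attained by the block weights of Theorem 3.*

*Proof.* Block weights are admissible. They have $\lambda_t=1$ inside blocks and $\lambda_t=\gamma^{m_i}$ on entering block $i\ge2$. So their value of $J_H$ is the bracket in the definition of $M_H$. It remains to turn an arbitrary $w$ into block weights without increasing $J_H$.

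First replace $w_t$ by $\hat w_t=\max_{t\le k<H}\gamma^{k-t}w_k$. Then $w_t\le\hat w_t\le1$ and $\hat w_{t-1}=\max(w_{t-1},\gamma\hat w_t)$, so $\hat w$ is admissible. For each $t\ge1$, either $\hat\lambda_t=1$, or $\hat w_{t-1}=w_{t-1}$ and hence $\hat\lambda_t\ge\lambda_t$. No term of $J_H$ increases. We may therefore assume that $w$ is admissible.

Split time into maximal runs $\{i,\dots,j\}$ with $\lambda_{i+1}=\dots=\lambda_j=1$. The largest weight of a run is $w_j$. Call the run *low* if $w_j<1$. If no run is low, then $w$ consists of block weights.

Otherwise, divide all weights of one low run by a number $y$. With the convention $\lambda_0=\lambda_H=0$, the result is admissible for

$$\max(w_j,\lambda_i)\le y\le1/\lambda_{j+1},$$

an interval containing 1. On this interval $J_H$ equals

$$\text{const}+y\sum_{t=i}^j\frac{\delta}{w_t}-\frac{2\varepsilon\lambda_i}{y}-2\varepsilon\lambda_{j+1}y .$$

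This function is concave in $y$, and it is increasing if $j=H-1$. So some finite endpoint is no worse than $y=1$. There are three cases.

- If $y=w_j$, the run ceases to be low.
- If $y=1/\lambda_{j+1}$, it merges into the next run, whose last weight is unchanged.
- If $y=\lambda_i$, it merges with the previous run. That run was also low, since $w_{i-1}=\gamma w_i/y\le\gamma$.

In each case the number of low runs decreases, so the procedure ends at block weights. ∎

Proposition 1 and Lemma 1 show that the stated rule has $\mathcal L_H\le M_H$. The inequality $M_H\ge\rho^*H-2\varepsilon$ follows from the definition of $M_H$. Lemma 1 and Eq. (7) give $M_H\le\rho^*H$.

For the lower bound, fix a rule $f$ and a number $\delta'\in(0,\delta)$. Let $J'_H$ and $D$ denote $J_H$ and $M_H$ with $\delta'$ in place of $\delta$. Put $B=D+2\varepsilon$ and take $N>B+\varepsilon$. Constants in $O(1/N)$ depend only on $\gamma,\varepsilon,\delta,H$. The task will last exactly $H$ steps, have $\Phi\equiv0$, and pay rewards $N\xi_t$ with $\xi_t\in\{-1,1\}$.

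**Step 1: the rule is a weighting.** On such a task, the shaped reward is a function of the string of signs so far. We denote this function by $f$ as well. Write $x\xi$ for the string $x$ extended by $\xi$, and $\operatorname{avg}_\xi$ for the uniform average over $\xi=\pm1$. Set $\Psi(x)=0$ for $|x|=H$. For $|x|<H$, define backwards

$$\Psi(x)=\operatorname{avg}_\xi\big[f(x\xi)+\gamma\Psi(x\xi)\big],\qquad w(x)=\frac1N\operatorname{avg}_\xi\ \xi\big[f(x\xi)+\gamma\Psi(x\xi)\big].$$

Every function of one sign is affine, so

$$f(x\xi)+\gamma\Psi(x\xi)-\Psi(x)=w(x)\,N\xi. \tag{8}$$

This is the usual martingale representation on a binary tree.

The quantity $f(x\xi)+\gamma\Psi(x\xi)$ is the average of $G_{|x|}$ over all later signs. Flipping $\xi$ changes one reward by $2N$, so unit gain implies $|w(x)|\le1$.

By Eq. (8), replacing the shaped reward by $w(x)N\xi$ shifts every discounted return from $x$ by the same amount $-\Psi(x)$, as in Ng et al. (1999). The $\delta$-greedy policies are unchanged. We work with this reward from now on.

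**Step 2: the task.** For $|x|<H-1$, put $e(x\xi)=2\varepsilon\big(w(x)-\gamma w(x\xi)\big)_+$. For $|x|=H-1$, put $e(x\xi)=0$. Define

$$\ell(x\xi)=\begin{cases}\min\big\{D,\ (\delta'+e(x\xi))/w(x)\big\},&w(x)>0,\\ D,&w(x)\le0,\end{cases}\qquad d(x)=\operatorname{avg}_\xi\ell(x\xi).$$

Then $0\le d(x)\le D$ and

$$w(x)\,d(x)\le\delta'+\operatorname{avg}_\xi e(x\xi). \tag{9}$$

The nonterminal states are the pairs $(x,v)$ with $|x|<H$ and $v=\pm\varepsilon$. The start state is $(\emptyset,\varepsilon)$. There are two actions, *good* and *bad*, and we set $\Delta_{\rm good}=0$ and $\Delta_{\rm bad}=d(x)$. Action $a$ draws a sign $\xi$, pays $N\xi$, and moves to $(x\xi,v'_a)$. Here $v'_a=v'_a(x\xi)$ is defined as follows.

- If $|x|=H-1$, the episode ends and $v'_a=0$.
- Otherwise $v'_{\rm good}=\varepsilon$. We set $v'_{\rm bad}=-\varepsilon$ when $w(x)>\gamma w(x\xi)$, and $v'_{\rm bad}=\varepsilon$ when not.

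The sign $\xi$ has probability $(1+\xi y)/2$, where

$$y=\frac{v-\Delta_a-\operatorname{avg}_\xi v'_a}{N+\operatorname{avg}_\xi\xi v'_a},\qquad |y|\le\frac{B}{N-\varepsilon}<1 .$$

This choice gives

$$\mathbb E[N\xi+v'_a]=v-\Delta_a. \tag{10}$$

By backward induction, $V_1^*(x,v)=v$ and action $a$ has gap $\Delta_a$. In particular, $\Phi\equiv0$ is $\varepsilon$-accurate.

**Step 3: the bad action is $\delta$-greedy.** Let $U$ and $Q$ be the optimal discounted values for the reward $w(x)N\xi$, with $U=0$ after termination. Eq. (10) gives $|\mathbb E[N\xi]|\le B$, so $|U|\le BH$. It also gives

$$Q(x,v,a)=w(x)(v-\Delta_a)+\mathbb E\big[\gamma U(x\xi,v'_a)-w(x)v'_a\big].$$

The integrand is bounded independently of $N$, and $y=O(1/N)$. Hence

$$Q(x,v,a)=w(x)(v-\Delta_a)+\operatorname{avg}_\xi\big[\gamma U(x\xi,v'_a)-w(x)v'_a\big]+O(1/N). \tag{11}$$

Neither $\Delta_a$ nor the average depends on $v$. Maximising over $a$ therefore yields, for every $|x|<H$,

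$$U(x,\varepsilon)-U(x,-\varepsilon)=2\varepsilon w(x)+O(1/N). \tag{12}$$

Now subtract the two instances of Eq. (11). A sign with $v'_{\rm good}=v'_{\rm bad}$ contributes zero and has $e(x\xi)=0$. By Eq. (12) at $x\xi$, any other sign contributes $2\varepsilon\gamma w(x\xi)-2\varepsilon w(x)=-e(x\xi)$, up to $O(1/N)$. With Eq. (9),

$$Q(x,v,\text{good})-Q(x,v,\text{bad})=w(x)d(x)-\operatorname{avg}_\xi e(x\xi)+O(1/N)\le\delta'+O(1/N).$$

For large $N$, always playing *bad* is thus $\delta$-greedy.

**Step 4: its loss.** Under this policy, the law of $(\xi_0,\dots,\xi_{H-1})$ is within $O(1/N)$ of uniform in total variation. Its loss is therefore

$$\mathbb E\sum_{t<H}d(\xi_0\cdots\xi_{t-1})=\mathbb E_{\rm unif}\sum_{t<H}\ell(\xi_0\cdots\xi_t)+O(1/N).$$

We claim that the last sum is at least $D$ on every string. Its terms are nonnegative, so this is clear if one of them equals $D$. Otherwise all the weights $w_t=w(\xi_0\cdots\xi_{t-1})$ lie in $(0,1]$ and the sum equals $J'_H(w)$. This is at least $D$ by Lemma 1.

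Letting $N\to\infty$ gives $\mathcal L_H(f)\ge D$. Since $M_H$ is a minimum of finitely many affine functions of $\delta$, letting $\delta'\uparrow\delta$ gives $\mathcal L_H(f)\ge M_H$.

**Memoryless rules.** Here $\Psi(x)$ depends only on $|x|$, so $w(x)$ is constant. Every constant weight in $(0,1]$ has $J'_H(w)\ge J'_H(1,\dots,1)$. Steps 2–4 therefore apply with $D=J'_H(1,\dots,1)$. They give $\mathcal L_H(f)\ge2\varepsilon(1-\gamma)(H-1)+\delta H$, which equals $\mathcal L_H(\mathrm{PBRS}_1)$ by Theorem 1. ∎

### A.5 Proof of Theorem 4

Write $d=\underline\rho$, so that $nd\le2\varepsilon$ and $\gamma^nd\le\delta$. Fix $\theta\in(0,1)$.

**The tasks.** At time $t$ there are $A_t$ actions, where $A_t\ge\theta^{-1}\prod_{k<t}A_k$. The state is the string of past actions. A task is indexed by a string $z=(z_0,\dots,z_{H-n-1})$ of correct actions. Its first $n$ rewards are zero, and

$$r_{t+n}=-d\,\mathbf 1[a_t\ne z_t],\qquad 0\le t<H-n .$$

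At any state, at most $n$ penalties have been incurred but not yet paid, and all later ones can be avoided. Hence $V_1^*\in[-2\varepsilon,0]$, with value 0 at the start. The potential $\Phi=-\varepsilon$ on nonterminal states is $\varepsilon$-accurate.

**The policy.** For $t<H-n$, consider the reference task in which $r_{t+n}=-d$ regardless of $a_t$, with all other rewards unchanged. It does not depend on $z_t$, and it has the same histories as the true task before action $a_t$. After such a history $h$, play the first action $\bar a(h)$ that is greedy for the shaped reference task. At times $t\ge H-n$, play greedily.

For $a\ne z_t$, the value $\tilde Q(h,a)$ is the same in both tasks. For $a=z_t$, unit gain bounds the difference by $\gamma^nd\le\delta$. Only one action value changes, and by at most $\delta$, so $\bar a(h)$ is $\delta$-greedy in the true task.

**Its loss.** Draw $z$ uniformly. Condition on the coins and on all entries of $z$ except $z_t$. As $h$ ranges over the possible action strings, the actions $\bar a(h)$ form a set of size at most $\prod_{k<t}A_k$ that does not depend on $z_t$. Thus $\Pr(a_t=z_t)\le\theta$.

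The average loss is at least $(1-\theta)d(H-n)$, so some $z$ has at least this loss. Let $\theta\to0$.

**Comparison with $\rho^*$.** Apply the bound just proved to the best periodic rule. Theorem 2 and $H\to\infty$ give $\underline\rho\le\rho^*$.

For the other direction, Eq. (2) implies

$$\rho_m\le2\varepsilon/m+\delta\gamma^{1-m}. \tag{13}$$

Let $j\ge0$ be the largest integer with $\delta\gamma^{-j}\le2\varepsilon/j$. Evaluating the definition of $\underline\rho$ at $j$ and at $j+1$ gives $\underline\rho\ge\delta\gamma^{-j}$ and $\underline\rho\ge2\varepsilon/(j+1)$. Eq. (13) with $m=j+1$ then gives $\rho^*\le2\underline\rho$. ∎

### A.6 Proofs of Corollary 2 and Remark 3

**Corollary 2.** By Theorems 1 and 3, PBRS$_1$ attains the minimax loss per step exactly when $\rho_1=\rho^*$. The number $\rho_m$ is the average of the first $m$ terms of the convex sequence

$$c_j=2\varepsilon(1-\gamma)\gamma^j+\delta\gamma^{-j},\qquad j\ge0 .$$

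If $c_1\ge c_0$, the sequence is nondecreasing and $\rho^*=\rho_1$. Otherwise $\rho_2<\rho_1$. Finally, $c_1\ge c_0$ is equivalent to $\delta\ge2\varepsilon\gamma(1-\gamma)$.

For the limit, put $\nu=\ln(1/\delta)/\ln(1/\gamma)$, so that $\gamma^\nu=\delta$. Taking $n=\lceil\nu\rceil$ gives $\underline\rho\ge\min\{2\varepsilon/\lceil\nu\rceil,1\}$. For fixed $\alpha\in(0,1)$, Eq. (13) with $m=\lfloor(1-\alpha)\nu\rfloor$ gives $\rho^*\le2\varepsilon/m+\delta^\alpha$, and $\delta^\alpha=o(1/\nu)$. Since $\underline\rho\le\rho^*$,

$$2\varepsilon\le\liminf_{\delta\to0}\nu\underline\rho\le\limsup_{\delta\to0}\nu\rho^*\le\frac{2\varepsilon}{1-\alpha}.$$

Let $\alpha\to0$. ∎

**Remark 3.** Let $R_t$ be the shaped suboptimality of $\pi$ after the history $h_t$, with $R_T=0$. Then $R_t=\mathbb E[g_t+\gamma R_{t+1}\mid h_t]$. In particular, every $\delta$-greedy policy has $R_t\le\delta/(1-\gamma)$.

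Now assume only this bound on $R_t$. Summation by parts gives

$$\mathbb E\sum_{t<T}\frac{g_t}{w_t}=\mathbb E\Big[\frac{R_0}{w_0}+\sum_{t=1}^{T-1}R_t\Big(\frac1{w_t}-\frac\gamma{w_{t-1}}\Big)\Big]\le\mathbb E\Big[\sum_{t<T}\frac\delta{w_t}+\frac{\gamma\delta}{(1-\gamma)w_{T-1}}\Big],$$

because admissibility makes every coefficient of $R_t$ nonnegative. Insert this into Eq. (6), use $w_{T-1}\ge\gamma^{m-1}$, and conclude as in Appendices A.1 and A.3. ∎
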